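# Forgetting coalition values in positive cooperative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete cooperative game records the values of only some coalitions. We ask how many values of a positive game must be recorded for the game to be the only positive extension, when the recorded coalitions may be chosen with knowledge of the game. For $n$ players and at most $s$ non-zero Harsanyi dividends, $O(ns)$ values suffice by a result of Chakrabarty and Huang.

We determine the worst-case number up to a constant factor whenever $s$ is polynomial in $n$. For every fixed integer $r\ge1$ and $n^{r-1}\le s\le n^r$, it is $\Theta(n^r+s^{1+1/r})$. In particular, for $s=\lfloor n^\alpha\rfloor$ with fixed $\alpha>0$, the bound $O(ns)$ is tight exactly when $\alpha$ is an integer. Otherwise it can be lowered by a power of $n$.

## 1. Introduction and motivation

Cooperative games with missing values go back to Willson [13]. Masuya and Inuiguchi [11] described their extensions when only the singletons and the grand coalition are known. Černý, Bok, Hartman and Hladík [3] studied positive extensions for arbitrary families of known coalitions. They characterised extendability, boundedness and the extreme games, and they computed the lower and the upper game for several special families. Later papers treat player-centered families [4], intersection-closed families [2], and the choice of values to reveal [12].

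### 1.1. Motivation

One use of incomplete games proposed in [3] is to discard a part of an exponentially large game on purpose and to infer what we can from the rest. We ask how far this can be taken if nothing is to be lost. In other words, the lower and the upper game of the positive extensions should coincide.

The natural parameter is the number $s$ of non-zero dividends. The values of the corresponding $s$ coalitions already make the game an *extreme* extension. Being the *only* extension is a stronger demand. A sufficient condition appears in [3, Section 4.2]: apart from the grand coalition, the known family is closed under subsets, and its dividends add up to the value of the grand coalition. This condition may require exponentially many values even for $s=1$.

The best general bound known to us comes from the theory of set functions. A game $v$ is positive exactly when $A\mapsto v(N)-v(N\setminus A)$ is a weighted coverage function. Chakrabarty and Huang [5] reconstruct such a function from $O(ns)$ adaptive queries, so $O(ns)$ values suffice in our problem. Bhaskar and Kumar [1] studied the complexity of extending partial coverage functions. Kahle's theorem on the neighbourliness of marginal polytopes [7] gives one family of $n^{O(\log s)}$ coalitions that serves all positive games with $s\ge 2$ non-zero dividends.

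For querying an unknown game, $O(ns)$ is almost optimal by a standard count. There are $\binom{2^n-1}{s}$ games with $s$ dividends equal to one and all others zero, and each query has at most $s+1$ answers. For polynomial $s$, a deterministic algorithm therefore needs $\Omega(ns/\log n)$ queries. We show that someone who knows the game can usually keep far fewer values, and we determine how many.

### 1.2. Main results and structure of the paper

Let $\kappa(n,s)$ be the number of values that have to be kept in the worst case (Definition 2).

**Theorem 1.** *Fix an integer $r\ge1$. For $n\ge2$ and $n^{r-1}\le s\le n^r$,*
$$\kappa(n,s)=\Theta\big(n^r+s^{1+1/r}\big),$$
*where the constants depend only on $r$.*

The function thus alternates between plateaus and superlinear growth.

| range of $s$ | $[1,n^{1/2}]$ | $[n^{1/2},n]$ | $[n,n^{4/3}]$ | $[n^{4/3},n^2]$ | $[n^2,n^{9/4}]$ | $[n^{9/4},n^3]$ |
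|---|---|---|---|---|---|---|
| order of $\kappa(n,s)$ | $n$ | $s^2$ | $n^2$ | $s^{3/2}$ | $n^3$ | $s^{4/3}$ |

The paper is organised as follows.

- Section 2 contains the definitions.
- Section 3 gives explicit games in which many values cannot be forgotten. This proves the lower bound in Theorem 1.
- Section 4, the main part, shows that no positive game is worse than these examples by more than a constant factor. For $s\le n$ we also obtain the finer estimate $\kappa(n,s)=n+s^2/2+O(s)$.
- Section 5 concludes with a consequence for non-negative polynomials on the Boolean cube.

The exponent $1+1/r$ is the one in the Kruskal–Katona theorem [8, 9], although we do not use that theorem. Two of our ingredients are familiar. Extracting maximal sets that lie in many members of a family resembles the spread approximations of Kupavskii and Zakharov [10]. Removing elements of small degree one at a time is standard in clique counting, as in Chiba and Nishizeki [6].

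## 2. Preliminaries

### 2.1. Classical cooperative games

A *cooperative game* on $N=\{1,\dots,n\}$ is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. Its *Harsanyi dividends* are
$$d_v(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}v(S),\qquad\text{so that}\qquad v(S)=\sum_{T\subseteq S}d_v(T).$$
The game is *positive* if all its dividends are non-negative. For nonempty $T$, the *unanimity game* $u_T$ has dividend one at $T$ and zero elsewhere.

We write $C\cup y$ for $C\cup\{y\}$ and ${\uparrow}C$ for the family of all supersets of $C$ in $N$. We repeatedly use that an $m$-element set has at most $(m+1)^k$ subsets of size at most $k$.

### 2.2. Incomplete cooperative games

An *incomplete game* $(N,\mathcal K,v)$ consists of a family $\mathcal K\subseteq2^N$ containing $\emptyset$ and of values $v(S)$ for $S\in\mathcal K$, with $v(\emptyset)=0$. A *positive extension* is a positive game that takes these values on $\mathcal K$.

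**Definition 1.** A family $\mathcal K$ *determines* a positive game $v$ if $v$ is the only positive extension of its restriction to $\mathcal K$.

The competing extensions are arbitrary positive games. No bound on their number of non-zero dividends is assumed.

**Definition 2.** Let $\kappa(v)$ be the least number of nonempty coalitions in a family that determines $v$. For an integer $s\ge1$, let $\kappa(n,s)$ be the maximum of $\kappa(v)$ over all positive $n$-person games with at most $s$ non-zero dividends.

From now on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$.

## 3. Values that cannot be forgotten

We use the following perturbation of a single value.

**Lemma 1.** *Let $v$ be a positive game and let $S\neq\emptyset$ satisfy $d_v(T)>0$ for all $T\supsetneq S$. Then $S$ belongs to every family that determines $v$.*

*Proof.* Increase $v(S)$ by $\varepsilon>0$ and keep all other values. The dividend of each $T\supseteq S$ changes by $(-1)^{|T\setminus S|}\varepsilon$, and no other dividend changes. Only dividends of proper supersets of $S$ can decrease, so the new game is positive for small $\varepsilon$. ∎

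**Example 1.** Let $n\ge2$, let $M\subsetneq N$ have $m$ elements, and let $k\geq0$. Put
$$v_{M,k}=\sum_{X\subseteq M,\ |X|\le k}u_{N\setminus X}.$$
This game has at most $(m+1)^k$ non-zero dividends. Lemma 1 applies to $N\setminus A$ for every $A\subseteq M$ with $|A|\le k+1$. It also applies to every coalition of size $n-1$.

**Theorem 2.** *If $n\ge2$ and $n^{r-1}\le s\le n^r$, then $\kappa(n,s)=\Omega(n^r+s^{1+1/r})$.*

*Proof.* Example 1 with $m=n-1$ and $k=r-1$ gives $\kappa(n,s)\ge\binom{n-1}{r}$. With $m=\lfloor s^{1/r}\rfloor-1$ and $k=r$, it gives $\kappa(n,s)\ge\binom{m}{r+1}$.

The first bound is $\Omega(n^r)$ unless $n$ is bounded in terms of $r$. The second is $\Omega(s^{1+1/r})$ unless $s$ is bounded in terms of $r$. The bounded cases follow from $\kappa(n,s)\ge1$. ∎

## 4. Small determining families

### 4.1. Regions and tests

It is convenient to pass to complements. For $\sigma\colon2^N\to\mathbb R$ and $A\subseteq N$, put
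$$\sigma[A]=\sum_{X\supseteq A}\sigma(X).$$
For a family $\mathcal R\subseteq2^N$, let $\sigma_{\mathcal R}$ equal $\sigma$ on $\mathcal R$ and zero elsewhere. We call $\sigma$ *$\mathcal F$-admissible* if $\sigma(X)\ge0$ for all $X\notin\mathcal F$.

**Lemma 2.** *Let $v$ be a positive game, let $\mathcal F=\{N\setminus T\mid d_v(T)>0\}$, and let $\mathcal L\subseteq2^N$. Suppose that zero is the only $\mathcal F$-admissible function with $\sigma[A]=0$ for all $A\in\mathcal L$. Then $\kappa(v)\le|\mathcal L|$.*

*Proof.* Let $w$ be a positive game that agrees with $v$ on $N\setminus A$ for all $A\in\mathcal L$. The function $\sigma(X)=d_w(N\setminus X)-d_v(N\setminus X)$ is $\mathcal F$-admissible, and $\sigma[A]=w(N\setminus A)-v(N\setminus A)$. Hence $\sigma=0$ and $w=v$. ∎

We shall show that $\sigma$ vanishes by examining it on pieces of $2^N$.

**Definition 3.** The *region* with *base* $C$ and *barriers* $Z_1,\dots,Z_b$ is
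$$\mathcal R=\{X\supseteq C\mid Z_l\not\subseteq X\text{ for all }l\}.$$
The base and the barriers are a part of its description. We use two operations on regions.

- For $y\notin C$, the *link* $\mathcal R^y$ has base $C\cup y$ and the same barriers as $\mathcal R$.
- Let $C_1,\dots,C_t$ be supersets of $C$ with $C_t=C$. *Splitting* $\mathcal R$ by this sequence produces *parts* $\mathcal R_1,\dots,\mathcal R_t$. The part $\mathcal R_i$ has base $C_i$ and barriers $Z_1,\dots,Z_b,C_1,\dots,C_{i-1}$.

The parts partition $\mathcal R$, since $X\in\mathcal R$ lies in the part of the first $C_i$ that it contains. Links may overlap. Together they cover all of $\mathcal R$ except possibly the set $C$.

**Definition 4.** Fix $\sigma$. A family $\mathcal S$ is *safe* if $\sigma_{\mathcal S}[A]\ge0$ for all $A\subseteq N$. A region $\mathcal R$ with base $C$ and barriers $Z_1,\dots,Z_b$ is *accessible* if ${\uparrow}C\setminus\mathcal R$ is a disjoint union of safe families $\mathcal S_1,\dots,\mathcal S_b$ with $\mathcal S_l\subseteq{\uparrow}Z_l$.

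**Lemma 3.** *Fix $\sigma$ and a region $\mathcal R$.*

*(a) A family on which $\sigma\ge0$ is safe. Disjoint unions of safe families are safe. If $\mathcal S$ is safe, then so is $\mathcal S\cap{\uparrow}B$ for every $B$.*

*(b) Let $\mathcal R$ be accessible. Then its links are accessible. In a splitting of $\mathcal R$, the part $\mathcal R_i$ is accessible whenever $\mathcal R_1,\dots,\mathcal R_{i-1}$ are safe.*

*(c) If $\sigma_{\mathcal R}[\emptyset]\ge0$ and all links of $\mathcal R$ are safe, then $\mathcal R$ is safe. If $\sigma_{\mathcal R}[\emptyset]=0$ and $\sigma$ vanishes on all links, then $\sigma$ vanishes on $\mathcal R$.*

*(d) If $2^N$ is partitioned into safe families and $\sigma[A]\le0$, then $\sigma_{\mathcal S}[A]=0$ for each family $\mathcal S$ of the partition.*

*Proof.* The last assertion of (a) follows from $\sigma_{\mathcal S\cap{\uparrow}B}[A]=\sigma_{\mathcal S}[A\cup B]$. The rest of (a), as well as (d), is immediate.

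For (b), let $\mathcal S_1,\dots,\mathcal S_b$ witness the accessibility of $\mathcal R$. For the link $\mathcal R^y$, intersect these families with ${\uparrow}(C\cup y)$. For the part $\mathcal R_i$, intersect the families $\mathcal S_1,\dots,\mathcal S_b,\mathcal R_1,\dots,\mathcal R_{i-1}$ with ${\uparrow}C_i$.

For (c), note that $\sigma_{\mathcal R}[A]=\sigma_{\mathcal R}[\emptyset]$ if $A\subseteq C$, and $\sigma_{\mathcal R}[A]=\sigma_{\mathcal R^y}[A]$ if $y\in A\setminus C$. The second assertion holds because only $C$ can lie in $\mathcal R$ and in none of its links. ∎

**Definition 5.** A *test* is a pair $(\mathcal L^+,\mathcal L^-)$ of families of subsets of $N$. A function $\sigma$ *passes* the test if $\sigma[A]\ge0$ for all $A\in\mathcal L^+$ and $\sigma[A]\le0$ for all $A\in\mathcal L^-$. The *lift* of the test to a region with base $C$ and barriers $Z_1,\dots,Z_b$ is the test
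$$\Big(\{C\cup A\mid A\in\mathcal L^+\},\ \ \{C\cup A\mid A\in\mathcal L^-\}\cup\{C\cup A\cup Z_l\mid A\in\mathcal L^+,\ l\le b\}\Big).$$

Only the sets of $\mathcal L^+$ are combined with the barriers. This is why we keep track of the two families separately.

**Lemma 4.** *If $\mathcal R$ is accessible and $\sigma$ passes the lift of a test to $\mathcal R$, then $\sigma_{\mathcal R}$ passes the test itself.*

*Proof.* Put $B=C\cup A$. We have
$$\sigma[B]=\sigma_{\mathcal R}[A]+\sum_{l}\sigma_{\mathcal S_l}[B],\tag{1}$$
and all terms of the sum are non-negative. This settles the case $A\in\mathcal L^-$.

Let $A\in\mathcal L^+$. No member of $\mathcal R$ contains $Z_l$, whereas every member of $\mathcal S_l$ does. Hence
$$0\ge\sigma[B\cup Z_l]=\sum_h\sigma_{\mathcal S_h}[B\cup Z_l]\ge\sigma_{\mathcal S_l}[B\cup Z_l]=\sigma_{\mathcal S_l}[B].$$
The sum in (1) is therefore zero, and $\sigma_{\mathcal R}[A]=\sigma[B]\ge0$. ∎

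### 4.2. Games with at most $n$ dividends

The first step of Theorem 1 illustrates the method.

**Proposition 1.** *For $n\ge2$ and $1\le s\le n$,*
$$n+1+\binom{s-1}{2}\le\kappa(n,s)\le n+1+\binom{s+1}{2}.$$

*Proof.* The lower bound is Example 1 with $m=s-1$ and $k=1$.

For the upper bound we use Lemma 2. List $\mathcal F$ as $X_1,\dots,X_p$ in order of non-increasing size, where $p\le s$. Let $\mathcal L$ consist of the sets of size at most one and the unions $X_i\cup X_h$ for $h\le i$. Suppose that $\sigma$ is $\mathcal F$-admissible and $\sigma[A]=0$ on $\mathcal L$.

Split $2^N$ by $X_1,\dots,X_p,\emptyset$. For $i\le p$, the only member of $\mathcal F$ in the $i$-th part is its base. The last part contains no member. Thus $\sigma\ge0$ on the last part and on all links of all parts.

If the parts before $\mathcal R_i$ are safe, then $\mathcal R_i$ is accessible. Lemma 4 applied to the test $(\{\emptyset\},\emptyset)$ gives $\sigma_{\mathcal R_i}[\emptyset]\ge0$, so $\mathcal R_i$ is safe by Lemma 3(c). By induction, all parts are safe.

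Lemma 3(d) now gives $\sigma_{\mathcal R_i}[A]=0$ for all parts and all $|A|\le1$. On each link, $\sigma$ is non-negative and sums to zero, so it vanishes there. By Lemma 3(c), $\sigma=0$. ∎

The general proof has the same two stages. We first make every piece of a partition safe. The sets of size at most $r$ then turn inequalities into equalities in all pieces at once, so that the term $n^r$ is paid only once.

### 4.3. A partition with small remainders

We need a partition in which the members of $\mathcal F$ typically have few elements outside the base of their region.

**Lemma 5.** *Let $r,q\ge1$ and $\lambda\ge2$ be integers with $n\le q\lambda$, and let $\mathcal F\subseteq2^N$ satisfy $|\mathcal F|<\lambda^r$. There is a partition of $2^N$ into regions $\mathcal U_1,\dots,\mathcal U_p$ with the following properties.*

*(i) For every $\sigma$, if $\mathcal U_1,\dots,\mathcal U_{i-1}$ are safe, then $\mathcal U_i$ is accessible.*

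*(ii) Every $\mathcal U_i$ has at most $4r\lambda$ barriers.*

*(iii) Let $a(X)$ be the number of elements of $X$ outside the base of the region containing $X$. For every integer $k\ge0$,*
$$\sum_{X\in\mathcal F}a(X)^k\le2r\,k!\,q^k|\mathcal F|.$$

*Proof.* Start with the single region $2^N$, with empty base and no barriers, and declare it open. While there is an open region $\mathcal R$, let $C$ be its base and put $m=|\mathcal F\cap\mathcal R|$. If $m=0$, close $\mathcal R$. Otherwise replace it in the list by its parts, according to one of two rules.

*Rule 1.* Suppose that some $y\notin C$ lies in at least $m/\sqrt\lambda$ members of $\mathcal F\cap\mathcal R$. Split $\mathcal R$ by $C\cup y,\ C$, and leave both parts open.

*Rule 2.* Otherwise choose $Y\subseteq N\setminus C$ with $|Y|\le\lambda$ and
$$\sum_{X\in\mathcal F\cap\mathcal R,\ X\cap Y=\emptyset}e^{|X\setminus C|/q}\le m.\tag{2}$$
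Split $\mathcal R$ by the sets $C\cup y$ for $y\in Y$, followed by $C$. Close the last part and leave the others open.

To see that $Y$ exists, draw $\lambda$ players from $N$ uniformly and independently, and discard those in $C$. A given $X$ is missed with probability $(1-|X\setminus C|/n)^\lambda\le e^{-|X\setminus C|/q}$. The expectation of the sum in (2) is therefore at most $m$.

Every new open region has a larger base or fewer members of $\mathcal F$ than its parent, so the process ends. Property (i) holds initially and is preserved under splitting by Lemma 3(a) and (b).

Follow a sequence of nested regions produced by the process. Rule 1 adds a barrier only when we pass to the second part. In that case $m$ is multiplied by at most $1-\lambda^{-1/2}$. This happens at most $1+r\sqrt\lambda\ln\lambda\le1+r\lambda$ times.

Rule 2 adds at most $\lambda$ barriers, and each of its open parts has fewer than $m/\sqrt\lambda$ members of $\mathcal F$. It is therefore applied at most $2r$ times along the sequence. This proves (ii).

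Every member of $\mathcal F$ ends in a part closed by Rule 2, and it lies in at most $2r$ regions to which Rule 2 is applied. Summing (2) over all applications gives $\sum_{X\in\mathcal F}e^{a(X)/q}\le2r|\mathcal F|$. Now (iii) follows from $a^k\le k!\,q^ke^{a/q}$. ∎

### 4.4. The general construction

**Proposition 2.** *For every integer $r\ge0$ there is a constant $c_r$ with the following property. Let $q\ge1$ and $\lambda\ge2$ be integers with $q^r\le\lambda$ and $n\le q\lambda$, and let $\mathcal F\subseteq2^N$ satisfy $|\mathcal F|<\lambda^r$. Then there is a test $\mathsf T_r(\mathcal F)=(\mathcal L^+,\mathcal L^-)$ with*
$$|\mathcal L^+|\le c_r|\mathcal F|,\qquad|\mathcal L^-|\le c_r\lambda|\mathcal F|,$$
*such that zero is the only $\mathcal F$-admissible function that passes the test and satisfies $\sigma[A]\le0$ for all $|A|\le r$.*

*Proof.* We use induction on $r$, keeping $q$ and $\lambda$ fixed. For $r=0$, the family $\mathcal F$ is empty. Then $\sigma\ge0$ and $\sigma[\emptyset]\le0$, so the empty test works.

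Let $r\ge1$. By induction, a test $\mathsf T_j(\mathcal G)$ is available whenever $j<r$ and $|\mathcal G|<\lambda^j$. Take the partition $\mathcal U_1,\dots,\mathcal U_p$ from Lemma 5. We build $\mathsf T_r(\mathcal F)$ as a componentwise union of tests, in two stages. The construction does not depend on $\sigma$.

**First stage of the construction.** Initially, all members of $\mathcal F$ are *active*. We *visit* $\mathcal U_1,\dots,\mathcal U_p$ in this order, at depth $0$.

A visit to a region $\mathcal R$ with base $C$ at depth $k$ proceeds as follows. Let $\mathcal G$ be the family of members of $\mathcal F\cap\mathcal R$ that are active when the visit begins, and put $g=|\mathcal G|$. If $g=0$, the visit ends. Otherwise define $j\ge1$ by
$$\lambda^{j-1}\le g<\lambda^j,$$
and distinguish two cases.

*Clearing.* Suppose that $k\ge1$ and $g\ge q^j\lambda^{j-1}$. Take $\mathsf T_j(\mathcal G)$ and put all sets of size at most $j$ into its negative family. Add the lift of the resulting test to $\mathcal R$, and make all members of $\mathcal G$ inactive.

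*Branching.* Otherwise choose sets $C_1,C_2,\dots$ greedily. A member of $\mathcal G$ is *uncovered* if it contains none of the sets chosen so far. While there are at least $\lambda^{j-1}$ uncovered members, choose an inclusion-maximal superset of $C$ that is contained in at least $\lambda^{j-1}$ of them. Finally append $C$, and split $\mathcal R$ by this sequence. Treat the parts in order, doing the following for each of them.

1. If the part contains a member of $\mathcal G$, add the lift of $(\{\emptyset\},\emptyset)$ to this part.
2. Visit all links of the part, one after another, at depth $k+1$.

Every link visited here contains fewer than $\lambda^{j-1}$ members of $\mathcal G$. For the last part this follows from the stopping rule, and for the other parts from maximality. By induction on $k$, every visit at depth $k$ has $g<\lambda^{r-k}$. Hence
$$j\le r-k.\tag{3}$$
In particular, the depth never exceeds $r$, and clearing only uses tests with $j<r$.

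A branching visit chooses at most $g/\lambda^{j-1}$ sets before appending $C$. Thus the number of barriers it introduces is
$$\text{less than }\lambda\ \text{ if }k=0,\qquad\text{less than }q^j\le q^{r-k}\ \text{ if }k\ge1.\tag{4}$$
Together with Lemma 5(ii) and $q^r\le\lambda$, this shows that all regions in the construction have $O(\lambda)$ barriers.

**Second stage of the construction.** Call a region a *cell* if it is a part produced at depth $0$, or if it is some $\mathcal U_i$ disjoint from $\mathcal F$. The cells partition $2^N$. When the visit to $\mathcal U_i$ begins, all members of $\mathcal F\cap\mathcal U_i$ are still active. Consequently, every link of a cell contains fewer than $\lambda^{r-1}$ members of $\mathcal F$.

Let $\mathcal Q$ be a cell with base $C$, and let $y\notin C$. Let $\mathcal G_{\mathcal Q,y}$ consist of those $X\in\mathcal F\cap\mathcal Q$, active or not, whose smallest element outside $C$ is $y$. Add the lift of $\mathsf T_{r-1}(\mathcal G_{\mathcal Q,y})$ to $\mathcal Q^y$. Doing this for all $\mathcal Q$ and $y$ completes the construction.

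**Correctness.** Let $\sigma$ be $\mathcal F$-admissible, let it pass the constructed test, and let $\sigma[A]\le0$ for all $|A|\le r$.

*Claim.* Suppose that a visited region $\mathcal R$ is accessible and that $\sigma$ vanishes on all members of $\mathcal F$ that are inactive when the visit begins. Then $\mathcal R$ is safe, and $\sigma$ vanishes on all members that are inactive when the visit ends. In a branching visit, all parts are accessible and safe.

We prove the claim by downward induction on the depth. By its assumption, $\sigma_{\mathcal R}$ is $\mathcal G$-admissible. If $g=0$, then $\sigma\ge0$ on $\mathcal R$, and we are done. In a clearing visit, Lemma 4 and the defining property of $\mathsf T_j(\mathcal G)$ give $\sigma_{\mathcal R}=0$, which proves both conclusions.

In a branching visit, consider the parts in order. The earlier parts being safe, $\mathcal R_i$ is accessible by Lemma 3(b). We have $\sigma_{\mathcal R_i}[\emptyset]\ge0$. This follows from Lemma 4 if the part meets $\mathcal G$, and from admissibility otherwise.

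The links of $\mathcal R_i$ are accessible. Applying the claim to their visits one after another shows that they are safe and that $\sigma$ keeps vanishing on the inactive members. By Lemma 3(c), $\mathcal R_i$ is safe. Finally, $\mathcal R$ is the disjoint union of its parts, so it is safe. This proves the claim.

By Lemma 5(i), the claim applies successively to $\mathcal U_1,\dots,\mathcal U_p$. Hence all cells are accessible and safe. Lemma 3(d) yields
$$\sigma_{\mathcal Q}[A]=0\qquad\text{for every cell }\mathcal Q\text{ and all }|A|\le r.\tag{5}$$

Fix a cell $\mathcal Q$ with base $C$. We show that $\sigma$ vanishes on $\mathcal Q^y$, taking the elements $y\notin C$ in increasing order. If it vanishes on the earlier links, then $\sigma_{\mathcal Q^y}$ is $\mathcal G_{\mathcal Q,y}$-admissible. By Lemma 4, it passes $\mathsf T_{r-1}(\mathcal G_{\mathcal Q,y})$. By (5),
$$\sigma_{\mathcal Q^y}[A]=\sigma_{\mathcal Q}[A\cup y]=0\qquad\text{for all }|A|\le r-1.$$
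Therefore $\sigma_{\mathcal Q^y}=0$. Lemma 3(c) and (5) now give $\sigma_{\mathcal Q}=0$. Since the cells cover $2^N$, we conclude that $\sigma=0$.

**Size of the test.** We count the contributions of three kinds of steps.

*Clearing visits and the second stage.* In a clearing visit, the number of sets of size at most $j$ is at most
$$(n+1)^j\le(2q\lambda)^j\le2^j\lambda g.$$
All regions have $O(\lambda)$ barriers. The visit therefore adds $O(g)$ sets to $\mathcal L^+$ and $O(\lambda g)$ sets to $\mathcal L^-$. The same bounds hold for each lift in the second stage, with $g=|\mathcal G_{\mathcal Q,y}|$.

The families cleared in different visits are disjoint, and so are the families $\mathcal G_{\mathcal Q,y}$. The totals are thus $O(|\mathcal F|)$ and $O(\lambda|\mathcal F|)$.

*Branching visits with $j\ge2$.* A set $X\in\mathcal F$ lies in the region of exactly one visit at depth $0$. In a branching visit whose region contains $X$, it lies in exactly one part and in at most $a(X)$ links of that part. Hence
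$$X\text{ lies in the regions of at most }a(X)^k\text{ visits at depth }k.\tag{6}$$
By Lemma 5(iii), the sum of $g$ over all visits at depth $k$ is $O(q^k|\mathcal F|)=O(\lambda|\mathcal F|)$.

A visit with $j\ge2$ produces at most $1+g/\lambda\le2g/\lambda$ parts. There are thus $O(|\mathcal F|)$ such parts over all depths. Each adds at most one set to $\mathcal L^+$ and $O(\lambda)$ sets to $\mathcal L^-$.

*Branching visits with $j=1$.* Here we count distinct sets. Every greedily chosen base is an uncovered member of $\mathcal G$, and it lies in its own part. The last part contains no member of $\mathcal G$. These visits therefore add only members of $\mathcal F$ to $\mathcal L^+$. To $\mathcal L^-$ they add sets $X\cup Z$, where $X\in\mathcal F$ and $Z$ is a barrier of a part containing $X$.

Fix $X$. Each such $Z$ is a barrier of the region $\mathcal U_i$ containing $X$, or it was introduced by a branching visit whose region contains $X$. By Lemma 5(ii), (4) and (6), the number of possible $Z$ is at most
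$$4r\lambda+\lambda+\sum_{k=1}^{r-1}a(X)^k\,q^{r-k}.$$
By Lemma 5(iii), the sum of this expression over $X\in\mathcal F$ is $O\big((\lambda+q^r)|\mathcal F|\big)=O(\lambda|\mathcal F|)$.

Altogether, $|\mathcal L^+|=O(|\mathcal F|)$ and $|\mathcal L^-|=O(\lambda|\mathcal F|)$. ∎

**Theorem 3.** *Fix an integer $r\ge1$ and let $n,s\ge1$. For every $\mathcal F\subseteq2^N$ with $|\mathcal F|\le s$, there is a family $\mathcal L$ of $O(n^r+s^{1+1/r})$ sets such that zero is the only $\mathcal F$-admissible function with $\sigma[A]=0$ for all $A\in\mathcal L$. Consequently,*
$$\kappa(n,s)=O\big(n^r+s^{1+1/r}\big).$$

*Proof.* Let $q$ be the least positive integer with $q^{r+1}\ge n$ and $q^{r^2}>s$, and put $\lambda=q^r$. The assumptions of Proposition 2 hold, and $\lambda=O(n^{r/(r+1)}+s^{1/r})$.

Let $\mathcal L$ consist of both families of $\mathsf T_r(\mathcal F)$ and all sets of size at most $r$. It has the required property, and its size is $O(n^r+\lambda s)$. It remains to observe that
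$$s\,n^{r/(r+1)}=\big(s^{1+1/r}\big)^{r/(r+1)}\big(n^r\big)^{1/(r+1)}\le s^{1+1/r}+n^r.$$
The bound on $\kappa(n,s)$ follows from Lemma 2. ∎

Theorems 2 and 3 together prove Theorem 1. Note that the determining family depends only on which dividends are non-zero, and not on their values.

## 5. Conclusion

For polynomially many non-zero dividends, the games of Example 1 are the hardest positive games to determine, up to a constant factor. The same bounds answer a question about polynomials, whose coefficients play the role of the Farkas multipliers in [3, Section 3.1].

**Proposition 3.** *Fix an integer $r\ge1$, and let $n\ge2$ and $n^{r-1}\le s\le n^r$. For every set of at most $s$ points of $\{0,1\}^n$, there is a real multilinear polynomial with $O(n^r+s^{1+1/r})$ monomials that vanishes at these points and is positive at all other points of $\{0,1\}^n$. This order is best possible in the worst case.*

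*Proof.* Identify the points with a family $\mathcal F$ and take $\mathcal L$ from Theorem 3. For $X\subseteq N$, let $e_X\in\mathbb R^{\mathcal L}$ have entry one at $A$ if $A\subseteq X$, and entry zero otherwise.

The convex hull of $\{e_X\mid X\notin\mathcal F\}$ is disjoint from the linear span of $\{e_X\mid X\in\mathcal F\}$. Indeed, a common point would give a non-zero $\mathcal F$-admissible function with $\sigma[A]=0$ on $\mathcal L$. Hence some linear functional $\gamma$ is zero on the span and positive on the hull. The polynomial $\sum_{A\in\mathcal L}\gamma_A\prod_{i\in A}x_i$ is as required.

Conversely, let $\mathcal F$ consist of the subsets of $M$ of size at most $k$, and let $f$ be any polynomial as in the statement. For $A\subseteq M$ with $|A|=k+1$, the coefficient of $\prod_{i\in A}x_i$ equals
$$\sum_{X\subseteq A}(-1)^{|A\setminus X|}f(X)=f(A)>0.$$
The two choices of $M$ and $k$ from the proof of Theorem 2 give the lower bound. ∎

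Our constants depend on $r$, so Theorem 1 does not give the order of $\kappa(n,s)$ when $s$ grows faster than every power of $n$. We leave this range open. We also do not know how many values suffice when the lower and the upper game may differ by a small fraction of $v(N)$.
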